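# Discrete categorial grammars are a normal form for phrase structures, up to finitely many trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besombes and Marion showed that discrete categorial grammars are identifiable from positive functor-argument structures. We prove that every classical categorial grammar can be replaced by a discrete one with the same vocabulary and the same constituent trees, except that finitely many trees may be lost. Only the choice of the functor at each node changes. The number of arguments of a word and the height of the lost trees are polynomial in the size of the given grammar, and the new lexicon is at most exponential. We show that polynomially many arguments, an exponential lexicon and some exceptions are all unavoidable. It follows that the algorithm of Besombes and Marion, together with a list of memorized examples, identifies the constituent trees of any classical categorial grammar, provided the functors in the examples are suitably chosen.

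**Mathematics Subject Classification.** 68Q32, 68Q42, 68T50, 03B47.

**Keywords and phrases.** Classical categorial grammar, discrete grammar, normal form, strong generative capacity, reversibility, identification in the limit.

## 1. Introduction

A restriction that makes grammars learnable is useful only if enough can still be described under it. Sakakibara [17] settled both points for reversible context-free grammars, which extend the reversible automata of Angluin [2]. They are learnable from structural examples, and they generate every context-free language. His normal form concerns strings, and does not keep the trees of the given grammar.

For categorial grammars, Kanazawa [16] obtained learnability by allowing at most $k$ types per word. This requires a bound fixed in advance, and the associated consistency problems are hard [10, 11]. Besombes and Marion [6] removed the bound. Their *discrete* grammars forbid two types of a word to differ in just one primitive type, and are learnable by a quadratic algorithm. They showed that the class covers the rigid grammars and some linguistic ambiguities, but left its generative capacity undetermined.

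Discreteness does restrict functor-argument structures, already in simple cases of agreement (Example 3.2). Such a structure, however, carries two pieces of information: a division of the sentence into constituents, and a choice of functor in each constituent. We show that, apart from finitely many trees, the whole restriction falls on the second.

- For every classical categorial grammar $G$, some discrete grammar generates only constituent trees of $G$, and generates all those whose height exceeds a polynomial in the size of $G$ (Theorem 5.5 and Corollary 5.6). A tree may receive several functor-argument structures.
- The construction gives words polynomially many arguments and produces an exponential lexicon. Both costs are necessary, up to the degree of the polynomials (Theorem 6.1). The exceptions cannot be removed, and the result fails if types are required to differ in three places instead of two (Propositions 6.2 and 6.3).
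- If the exceptions are memorized, one obtains a class that is learnable from functor-argument structures and has exactly the constituent trees of all classical categorial grammars (Theorem 7.1).

The sets of constituent trees of classical categorial grammars were characterized by Buszkowski [8]. Our theorem shows that his characterization also holds for discrete grammars, modulo finite sets. Fernau [14] obtains learnable approximations of all regular tree languages, but these may contain infinitely many additional trees. Charikar, Kleinberg and Pabbaraju [9] study annotations that make general families of languages identifiable.

The closest constructions are those of Crespi Reghizzi and San Pietro [12, 13]. They spread the code of a state over many positions, in order to present regular word and tree languages as images of local ones over a small alphabet. We borrow this idea. Their local windows grow with the automaton, whereas discreteness is one fixed condition on single lexical entries. It must therefore hold also at the nodes that carry the code. We also borrow the principle of reversible computation [5] that information which cannot be erased must be carried along.

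## 2. Categorial grammars

### 2.1. Trees

Let $\Sigma$ be a finite vocabulary. A *tree* is a word of $\Sigma$ or a pair $(t\;t')$ of trees. A word has height $0$. A set of trees has *leaf distance* at most $n$ if every subtree of every member has a leaf at depth at most $n$.

A *tree automaton* has a finite set of states, some of them accepting, and rules $\alpha\to q$ and $(q',q'')\to q$. It need not be deterministic. A *state of a tree* is a state that some run assigns to its root.

### 2.2. Types and grammars

Types are built with $/$ and $\backslash$ from primitive types and a sentence type $s$, which is not counted as primitive. A *categorial grammar* $G$ is a finite set of entries $\alpha\mapsto A$, where $\alpha$ is a word and $A$ a type. Its size is its total number of symbols. Types combine by
$$B/A,\ A\ \Rightarrow\ B\qquad\text{and}\qquad A,\ A\backslash B\ \Rightarrow\ B .$$
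In both rules $A$ is the *argument* and the other premise is the *functor*.

### 2.3. FA-structures and phrase structures

A *marking* of a tree chooses, at each inner node, one daughter as the functor. A marked tree is an *FA-structure*. We write $FA(G)$ for the set of FA-structures of type $s$ in $G$. Erasing the marks gives the set $PS(G)$ of *phrase structures*, or constituent trees, of $G$.

**Lemma 2.1.** *If the types of $G$ have at most $n$ distinct subtypes, then $PS(G)$ is accepted by a tree automaton with $n$ states and has leaf distance at most $n$.*

*Proof.* Take the subtypes as states, with the entries and the two rules above as transitions. Going down a derivation from functor to functor, one meets strictly larger subtypes. A leaf is therefore reached in fewer than $n$ steps. □

## 3. Discrete categorial grammars

The *head path* of an FA-structure goes from the root through the functors down to a leaf, the *head word*. Its length $v$ is the *valency*. The $v$ structures hanging from this path, listed from the head word upwards, are the *arguments*. The sequence of sides on which they hang is the *shape*.

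A *flat* entry consists of a word, a shape of some valency $v$, primitive argument types $y_1,\dots,y_v$, and a result, which is primitive or $s$. For example, $\alpha\mapsto(x\backslash s)/y$ has valency $2$, arguments $y,x$ and result $s$. As in the proofs and the algorithm of [6], $s$ is never an argument.

In a grammar with flat entries, a structure has a primitive type $y$, or the type $y=s$, exactly when some entry with result $y$ matches its head word, its shape and types of its arguments. The valency of the grammar is the largest valency of an entry.

A grammar is *discrete* [6] if its entries are flat and no two of them differ only by the replacement of one occurrence of a primitive type by another primitive type. Equivalently, each primitive type in an entry is determined by the rest of the entry.

An *argument context* is an FA-structure with one hole, placed at an argument daughter. It *accepts* $y$ if it derives $s$ when the hole is given the type $y$. The following fact is from [6].

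**Lemma 3.1.** *In a discrete grammar, an FA-structure has at most one primitive type, and an argument context accepts at most one primitive type.*

*Proof.* The first claim follows by induction, since the arguments of an entry determine its primitive result. For the second, descend from the root to the hole. At each entry on the way, the result is already known. The types of the arguments that do not contain the hole are known by the first claim. These determine the remaining argument. □

**Example 3.2.** Consider the grammar
$$he\mapsto x,\quad they\mapsto y,\quad sleeps\mapsto x\backslash s,\quad sleep\mapsto y\backslash s,\quad slept\mapsto x\backslash s,\ y\backslash s .$$
No discrete grammar has the same FA-structures. By Lemma 3.1, the context of *slept* would force *he* and *they* to share their primitive type, and *they sleeps* would be generated. But the following discrete grammar has the same phrase structures:
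$$he\mapsto x,\ s/z,\quad they\mapsto y,\ s/z,\quad sleeps\mapsto x\backslash s,\quad sleep\mapsto y\backslash s,\quad slept\mapsto z .$$

## 4. A discrete lexicon

In this section and the next, $T$ is a set of trees of leaf distance at most $n$, accepted by a tree automaton with states $Q=\{1,\dots,n\}$.

An automaton forgets the states of subtrees, while a discrete entry must allow any one argument to be recovered. A sum of the arguments is enough for this. We shall use two sums. A small *checksum* protects the states, and it is regularly brought to a prescribed value by the choice of the number of entries used along a path. A large *load* holds the information from trees that are too low to offer such a choice. It is carried to the root and disposed of there.

### 4.1. Labels and loads

A *label* is a tuple $(q,p,p',\beta)\in\{0,\dots,n\}^3\times\{0,1\}$. If $p'\ne0$, we say that the label *announces* $p'$. Let $M$ be the least power of two with $M\ge 2(n+1)^3$, and identify the labels with distinct integers in $[0,M)$. Put
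$$g=2n+1,\qquad W=2gnM^2,\qquad D=10W .$$
Let $k$ be the least odd integer with $2^k\ge(2nM2^n)^D$. All of $M,g,W,D,k$ are bounded by polynomials in $n$.

A *load* is an element of $\Gamma=(\mathbb Z/4)^k$. Let $e$ be the first unit vector and $\rho$ the cyclic shift of coordinates. A load is *plain* if all its coordinates are even. The plain loads form a subgroup preserved by $\rho$.

Put $P=M2^k$. We fix:

- a bijection $\iota$ from the plain loads to $[0,2^k)$;
- a numbering of the subsets of $Q$ by $[0,2^n)$;
- an injection $\eta$ from $2^Q\times\mathbb Z/P$ into the loads that are not plain.

The injection exists because $2^nP\le 4^k-2^k$.

### 4.2. Primitive types

There are three sorts of primitive types. The first two come with a set $St$ of states.

- A *closed* type $\langle x,\lambda\rangle$ has a label $x=(q,p,p',\beta)$ and a load $\lambda$. If $q\ne0$, then $St=\{q\}$. If $q=0$, we require $\lambda$ to be plain, and $St$ is the set with number $\iota(\lambda)\bmod 2^n$.
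- An *open* type $[p,\kappa,\lambda]$ has a state $p\in Q$, a checksum $\kappa\in\mathbb Z/2M$ and a load $\lambda$. Here $St=\{p\}$.
- A *final* type $\{x,R,z\}$ has a label $x$, a set $R\subseteq Q$ and a residue $z\in\mathbb Z/P$.

A *plain type* is a closed type with a plain load. It is determined by its *code* $x+M\iota(\lambda)\in[0,P)$.

### 4.3. Entries

Consider a word $\alpha$, a shape of valency $v$ and a sequence of $v$ argument types. We use the following notation.

- $X$ is the sum of the labels of the closed arguments.
- $Y$ is the sum of the loads of the closed arguments.
- $Z$ is the integer sum of the codes of the plain arguments.
- If no argument is final, $\delta$ is the set of states that the automaton can reach at the top of the head path. It starts from $\alpha$ and may use, for each argument, any state in the set $St$ of its type.

The grammar $G_T$ contains all the entries of the following six kinds.

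**(E1) Low entries**, $0\le v\le2n$. All arguments are plain. Let $m$ be the number of the set $\delta$. We require $m+2^nZ<2^k$. The result is
$$\big\langle(0,0,\max(v-n,0),0),\ \iota^{-1}(m+2^nZ)\big\rangle .$$

**(E2) Opening entries**, $2W<v\le5W$. All arguments are closed, and exactly one of them announces a state $p$. We require $p\in\delta$. The result is $[p,\ 2X+1,\ Y]$.

**(E3) Middle entries**, $2n<v\le2W$. One argument is an open type $[p,\kappa,\lambda]$ and the others are closed. We require $p\in\delta$. The result is $[p,\ \kappa+2X+1,\ \lambda+Y]$.

**(E4) Closing entries**, $5W<v\le18W$. One argument is an open type $[p,\kappa,\lambda]$ and the others are closed. We require $x=(\kappa+2X)\bmod 2M$ to be a label $(q,p,p',\beta)$, with this same $p$ and with $q\in\delta$. The result is $\langle x,\ \rho(\lambda+Y)+\beta e\rangle$.

**(E5) Final entries**, $18W<v\le21W$. One argument is $\langle x,\eta(R,z)\rangle$ and the others are plain. We require $R\cap\delta\ne\emptyset$. The result is $\{x,\ R,\ z+Z\}$.

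**(E6) Sentence entries**, $22W\le v<23W$. One argument is a final type $\{x,R,z\}$ and the others are plain. We require
$$x=\lfloor(v-22W)/g\rfloor\qquad\text{and}\qquad z+Z\equiv0\pmod P .$$
We also require $R$ to be exactly the set of states $q$ such that $\delta$, computed with $\{q\}$ at the final argument, contains an accepting state. The result is $s$.

**Lemma 4.1.** *The grammar $G_T$ is discrete.*

*Proof.* The six ranges of valencies are disjoint, so we may treat each kind separately. In each kind, the result is a function of the word, the shape and the arguments. It remains to recover one missing argument from the rest of the entry.

In (E1), the result gives $Z$, hence the missing code.

In (E2), (E3) and (E4), the other arguments tell whether the missing one is open or closed. Suppose it is closed. The checksum of the result, or its label in (E4), gives $2X$ modulo $2M$, hence the missing label. The load of the result gives $Y$, hence the missing load. For (E4) this uses that $\beta$ is part of the label of the result and that $\rho$ is bijective. If the missing argument is open, its state $p$ is written in the result, and the same two equations give $\kappa$ and $\lambda$.

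In (E5), the other arguments tell whether the missing one is plain, since $\eta(R,z)$ is never plain. If it is plain, the result gives $Z$ modulo $P$, hence its code. Otherwise the result gives $x$, $R$ and $z$.

In (E6), a missing plain argument is determined by $z+Z\equiv0$. If the final argument is missing, the three requirements determine $x$, $z$ and $R$. □

**Lemma 4.2.** $PS(G_T)\subseteq T$.

*Proof.* We claim that if a structure has a closed or open type, then every member of its set $St$ is a state of the underlying tree. Indeed, by induction every member of $\delta$ is such a state, and in (E1)–(E4) the set $St$ of the result is contained in $\delta$.

By (E5), a structure of type $\{x,R,z\}$ therefore has a state in $R$. By (E6), a structure of type $s$ has an accepting state. □

## 5. Discrete grammars are a normal form

We now show that every sufficiently tall tree of $T$ has a marking in $FA(G_T)$. Fix $t\in T$ and an accepting run on $t$. Subtrees are understood as occurrences in $t$, and $q(u)$ is the state of the run at the subtree $u$.

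A marking of $u$ is *standard* if it has a plain type that announces nothing and whose set $St$ contains $q(u)$.

### 5.1. Spines and steps

In each subtree, fix a shortest path from its root to a leaf. The at most $n$ trees hanging from this path are its *pieces*.

Let $u$ have height $h$. A longest path of $u$, its *spine*, gives subtrees $u_0,u_1,\dots,u_h=u$, where $u_i$ has height $i$. For $i\ge1$, the daughters of $u_i$ are $u_{i-1}$ and a *side tree* $w_i$.

For $i<j$, the *step from $i$ to $j$* is the following head path of $u_j$. It goes down the spine to $u_{i+1}$, turns into $w_{i+1}$, and follows the fixed shortest path there. Its arguments are
$$u_i,\qquad\text{the pieces of }w_{i+1},\qquad w_{i+2},\dots,w_j .$$
Its valency lies between $j-i$ and $j-i+n$. Whenever we use a step, all arguments other than $u_i$ receive fixed standard markings.

We shall use one observation throughout. If the state of the run at each argument belongs to the set $St$ of its type, then the state of the run at the top belongs to $\delta$.

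### 5.2. Standard markings

First consider a tree of height $h<D$, marked so that all valencies are at most $2n$. We claim that it is typed by low entries, with a code below $(2nM2^n)^{h+1}$. This follows by induction, since the code of the result of (E1) is less than $M2^n(1+Z)$. The same bound and the choice of $k$ give the requirement $m+2^nZ<2^k$.

In particular, a subtree of height less than $D$ has a standard marking, obtained by taking shortest paths as head paths throughout. We fix this marking for such subtrees. The next lemma handles the taller ones.

**Lemma 5.1.** *Let $u$ have height $h\ge D$, and suppose that standard markings have been fixed for its proper subtrees. Put $B=\lfloor h/D\rfloor$ and $\beta_0=0$. There is a state $p$ such that, for all $\beta_1,\dots,\beta_B\in\{0,1\}$, the tree $u$ has a marking of type*
$$\Big\langle (q(u),p,0,\beta_B),\ \sum_{b=1}^{B}\rho^{B-b}(\pi_b+\beta_be)\Big\rangle ,$$
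*where each $\pi_b$ is plain and depends on the bits only through $\beta_{b-1}$ and $\beta_b$.*

*Proof.* Divide the spine into blocks by integers $0=a_0<\dots<a_B=h$ with $D\le a_b-a_{b-1}<2D$.

*Choice of positions.* For $i<h$, let $\Delta_i\in\mathbb Z/M$ be the sum of the labels of the pieces of $w_{i+1}$, minus the label of $w_{i+1}$. These labels are those of the fixed standard markings. In block $b$, consider the $2nM^2$ positions
$$a_{b-1}+3W+gj\qquad(1\le j\le 2nM^2).$$
They lie in the interval $(a_{b-1}+3W,\ a_{b-1}+4W]$. The pair $(q(u_i),\Delta_i)$ takes at most $nM$ values. Hence there are $2M$ of these positions, $i_1<\dots<i_{2M}$, at which it has a common value $(p_b,\Delta)$. These choices do not involve the bits.

Put $p_{B+1}=0$ and
$$x_b=(q(u_{a_b}),\,p_b,\,p_{b+1},\,\beta_b).$$
We shall mark $u_{a_1},\dots,u_{a_B}$ in turn, giving them closed types with labels $x_1,\dots,x_B$.

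*The base.* Mark $u_{n+p_1}$ with its spine as head path and with standard side trees. Its valency is $n+p_1\le2n$. It is typed by a low entry, and its plain type announces $p_1$.

*A block.* Put $a=n+p_1$ if $b=1$, and $a=a_{b-1}$ otherwise. The tree $u_a$ is already marked, with a closed type that announces $p_b$ and has $q(u_a)\in St$. For $1\le m\le2M$, consider the successive steps
$$a\to i_1\to i_2\to\dots\to i_m\to a_b .$$
Their lengths and valencies are as follows.

| Step | Length | Valency |
|---|---|---|
| first | in $(3W-2n,\,4W]$ | in $(2W,\,5W]$ |
| intermediate | in $[g,\,W)$ | in $(2n,\,2W]$ |
| last | in $[6W,\,17W)$ | in $(5W,\,18W]$ |

The run has state $p_b$ at all of $i_1,\dots,i_m$. So the first step is typed by an opening entry, and the intermediate steps by middle entries.

At the last step, the quantity $\kappa+2X$ of (E4) equals $m$ plus twice the sum of the labels of all the closed arguments in the block. These arguments are obtained from the list
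$$u_a,\qquad\text{the pieces of }w_{a+1},\qquad w_{a+2},\dots,w_{a_b}$$
by replacing each of $w_{i_1+1},\dots,w_{i_m+1}$ by its pieces. Therefore
$$\kappa+2X\equiv C+m(1+2\Delta)\pmod{2M},$$
where $C$ does not depend on $m$. Since $1+2\Delta$ is odd and $2M$ is a power of two, exactly one $m$ in $[1,2M]$ makes this residue equal to $x_b$. For that $m$, the last step is typed by a closing entry whose result has label $x_b$.

*The load.* Let $\lambda_0$ be the load of the base and $\lambda_b$ the load obtained at $u_{a_b}$. Then
$$\lambda_b=\rho(\lambda_{b-1}+Y_b)+\beta_be,$$
where $Y_b$ is a sum of loads of standard markings, and so is plain. It depends only on $m$, which depends on the bits only through $\beta_{b-1}$ and $\beta_b$. Take $\pi_1=\rho(\lambda_0+Y_1)$, take $\pi_b=\rho(Y_b)$ for $b>1$, and take $p=p_B$. □

**Lemma 5.2.** *Every subtree of $t$ has a standard marking.*

*Proof.* We use induction on the height. Heights below $D$ were treated above. For the others, apply Lemma 5.1 with all bits equal to $0$. □

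From now on, a standard marking is fixed for every subtree.

### 5.3. Choosing the load

The next lemma is a weak form of results on additive bases [1]. Its proof is the expansion argument of Babai [3].

**Lemma 5.3.** *Consider a sequence of elements of $\Gamma$ made of $24k^2$ groups of $k$ elements, where each group generates $\Gamma$. Every element of $\Gamma$ is the sum of a subsequence.*

*Proof.* Let $A\subseteq\Gamma$ be nonempty with $|A|\le|\Gamma|/2$, and put $f(\gamma)=|(A+\gamma)\setminus A|$. The average of $f$ is $|A|-|A|^2/|\Gamma|$, so $f(\gamma)\ge|A|/2$ for some $\gamma$.

Take any of the groups. Then $\gamma$ is a sum of at most $3k$ of its members, with repetitions. Since $f$ is subadditive, some member $\omega$ satisfies
$$|A\cup(A+\omega)|\ge\Big(1+\frac1{6k}\Big)|A| .$$
So each further group multiplies the number of subsequence sums by at least this factor, until that number exceeds $|\Gamma|/2$.

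As $(1+1/(6k))^{12k^2}\ge4^k$, each half of the sequence has more than $|\Gamma|/2$ subsequence sums. Two subsets of that size have sum $\Gamma$. □

**Lemma 5.4.** *If $u$ has height at least $48k^3D$, there is a label $x$ with first component $q(u)$ such that, for every $\lambda\in\Gamma$, the tree $u$ has a marking of type $\langle x,\lambda\rangle$.*

*Proof.* In Lemma 5.1 we have $B\ge48k^3$. Leave free the bits $\beta_b$ with $b$ odd and $b<48k^3$, and set the others to $0$. Then $\beta_B=0$, so the label does not depend on the free bits.

Each $\pi_b$ depends on at most one free bit. The load is therefore
$$\lambda^*+\sum_{b\text{ free}}\beta_b\,\omega_b,$$
where $\lambda^*$ is constant and each $\omega_b$ is a constant equal to $\rho^{B-b}e$ plus a plain load.

Since $k$ is odd, any $k$ consecutive vectors $\omega_b$ reduce modulo $2$ to the $k$ unit vectors. Their determinant is odd, so they generate $\Gamma$. There are $24k^3$ free bits, and Lemma 5.3 applies. □

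### 5.4. The normal form

**Theorem 5.5.** *Let $T$ be a set of trees over $\Sigma$ that has leaf distance at most $n$ and is accepted by a tree automaton with $n$ states. One can construct a discrete grammar $G_T$ over $\Sigma$ such that:*

1. *$PS(G_T)\subseteq T$;*
2. *$PS(G_T)$ contains every member of $T$ whose height exceeds a fixed polynomial in $n$;*
3. *$G_T$ has valency $\mathrm{poly}(n)$ and at most $|\Sigma|\,2^{\mathrm{poly}(n)}$ entries.*

*Proof.* Discreteness and (1) are Lemmas 4.1 and 4.2. The valency is below $23W$ and there are $2^{O(k)}$ primitive types, which gives (3).

For (2), let $t\in T$ have height $h\ge48k^3D+42W$, and let $u_0,\dots,u_h=t$ be the subtrees along its spine. Put $i=h-42W$, and let $x$ be the label given by Lemma 5.4 for $u_i$. Put
$$j=h-22W-gx .$$
We use the step from $i$ to $j$ and the step from $j$ to $h$. As $gM\le W$, the first has valency in $(19W,21W]$. The second has valency between $22W+gx$ and $22W+gx+n$. Since $n<g$, this valency lies in the range of (E6) and gives the value $x$ there.

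Let $R$ be the set prescribed by (E6) for the second step. It depends only on the head word, the shape and the standard arguments of that step. It contains $q(u_j)$, because the run is accepting.

Let $Z_1$ and $Z_2$ be the sums of the codes of the standard arguments of the two steps. By Lemma 5.4, we may mark $u_i$ so that its type is
$$\langle x,\ \eta(R,\,-Z_1-Z_2)\rangle .$$
In the first step, $q(u_j)\in R\cap\delta$. So (E5) gives $u_j$ the type $\{x,R,-Z_2\}$. Then (E6) gives $t$ the type $s$. □

Only finitely many trees over $\Sigma$ have bounded height. Together with Lemma 2.1, this gives our main result.

**Corollary 5.6.** *For every categorial grammar $G$ there is a discrete grammar $G'$ over the same vocabulary such that $PS(G')\subseteq PS(G)$ and $PS(G)\setminus PS(G')$ is finite. The valency of $G'$, the logarithm of its size and the height of the missing trees are bounded by a polynomial in the size of $G$.*

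By the theorem of Bar-Hillel, Gaifman and Shamir [4], discrete grammars therefore also generate every context-free language, up to finitely many strings.

## 6. Limits of the normal form

### 6.1. Valency and size

Let $\ell$ be a prime. Take the vocabulary $\mathbb F_\ell^2$, and let $E$ relate $(a,b)$ to $(c,d)$ when $b+d=ac$. This relation is symmetric, each word has $\ell$ neighbours, and two distinct words have at most one common neighbour. Hence
$$A\times B\subseteq E\quad\Longrightarrow\quad |A|\le1\ \text{ or }\ |B|\le1. \tag{$*$}$$

Let $G_\ell$ have the entries $\alpha\mapsto x_\alpha$ for every word $\alpha$, and $\alpha\mapsto x_\alpha/x_{\alpha'}$ and $\alpha\mapsto s/x_{\alpha'}$ for $(\alpha,\alpha')\in E$. It has valency $1$ and $O(\ell^3)$ entries. Its phrase structures are the right-branching trees whose leaves $\alpha_0\dots\alpha_N$, with $N\ge1$, form a walk in $E$.

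**Theorem 6.1.** *Let $G'$ be a discrete grammar such that $PS(G')$ and $PS(G_\ell)$ differ by a finite set. Then $G'$ has valency at least $\sqrt\ell/3$ and at least $\ell^{\sqrt\ell/6}-1$ entries.*

*Proof.* Choose $N_0$ such that the two sets agree on trees with more than $N_0$ leaves. In a marked right-branching tree on $\alpha_0\dots\alpha_N$, call $i\in[1,N]$ a *cut* if the subtree on $\alpha_i\dots\alpha_N$ is an argument. The set of cuts determines the marking.

For a primitive type $y$, consider all cuts $i>N_0$ of type $y$ in right-branching structures of $FA(G')$. Let $A_y$ collect the corresponding words $\alpha_{i-1}$, and $B_y$ the words $\alpha_i$. The context of one such cut can be filled with the subtree of another. The resulting tree has more than $N_0$ leaves, so it spells a walk. Thus $A_y\times B_y\subseteq E$, and $(*)$ applies.

Draw a walk $\alpha_0\dots\alpha_N$ uniformly at random, and fix a set of $m$ cuts. Suppose that the marked walk belongs to $FA(G')$. Then at least $(m-N_0)/2$ cuts beyond $N_0$ have a type $y$ with $|B_y|=1$, or at least as many have $|A_y|=1$.

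By Lemma 3.1, the type at a cut $i$ is determined by $\alpha_0\dots\alpha_{i-1}$. Read the walk from left to right, and predict $\alpha_i$ whenever this type has $|B_y|=1$. Each prediction is right with conditional probability at most $1/\ell$. So the first alternative has probability at most $\ell^{-(m-N_0)/2}$. The type at $i$ is also determined by $\alpha_i\dots\alpha_N$, and reading from right to left bounds the second alternative in the same way.

Put $V=\sqrt\ell/3$. For $m\ge N/V$ we have $\binom Nm\le(2.72\,V)^m$. The probability that the walk has a structure with at least $N/V$ cuts is therefore at most
$$2\ell^{N_0/2}\sum_{m\ge N/V}(2.72/3)^m,$$
which tends to $0$. So for large $N$, at least half of the $\ell^{N+2}$ walks have a structure with fewer than $N/V$ cuts.

Such a structure uses at most $N/V+1$ entries of positive valency, and their valencies sum to $N$. Letting $N$ grow, we see that $G'$ has valency at least $V$.

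Now fix the sequence of these entries, from the root down. It determines the marking, the head words and the primitive types of the other words. The walks generated with this sequence thus form a product $C_0\times\dots\times C_N$. Each $C_i$ has at most $\ell$ elements, and by $(*)$ one of any two consecutive factors is a singleton. So the product has at most $\ell^{N/2+1}$ elements. If $G'$ has $K$ entries, it follows that
$$(K+1)^{N/V+1}\,\ell^{N/2+1}\ \ge\ \tfrac12\,\ell^{N+2}.$$
Letting $N$ grow gives $K+1\ge\ell^{V/2}$. □

### 6.2. The exceptions

The height of the exceptions cannot be bounded in terms of the vocabulary alone.

**Proposition 6.2.** *For every sufficiently large $m$, there is a categorial grammar $G$ over five words such that, for every discrete grammar $G'$, the sets $PS(G)$ and $PS(G')$ disagree on a tree of height $m$.*

*Proof.* Consider the trees whose two halves are right-branching with $m$ leaves each. There are $U=5^m$ possible halves. Each of the $2^{U^2}$ sets of such trees is finite, and so is $PS(G)$ for some $G$.

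Fix a discrete grammar and one of the $2^{2m-1}$ markings. One half is an argument, and the other determines its context. By Lemma 3.1, the pairs of halves that are generated form a relation $f(w)=f'(w')$, for partial functions $f$ and $f'$. There are at most $(U+1)^{2U}$ such relations.

Taking the union over the markings, discrete grammars give at most $(U+1)^{4^mU}$ sets of these trees. This is less than $2^{U^2}$ for large $m$. □

### 6.3. A stronger condition

Say that a grammar with flat entries has *distance three* if any two distinct entries with the same word, the same shape and primitive results differ in at least three places.

**Proposition 6.3.** *There is a categorial grammar whose phrase structures differ by an infinite set from those of every grammar of distance three.*

*Proof.* Take $E$ as above with $\ell=5$, and fix a word $c$. The trees
$$(c\,(c\,\cdots(c\,((\alpha\,\alpha')\,(\gamma\,\gamma')))\cdots))\qquad\text{with }(\alpha,\alpha'),(\gamma,\gamma')\in E$$
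are the phrase structures of a categorial grammar. Suppose that a grammar of distance three agrees with this set on all large trees.

Call a primitive type *safe* if every two-word structure of that type spells a pair of $E$. Given $(\alpha,\alpha')\in E$, take a large tree with two copies of this pair. One copy is an argument. Its type is safe, since any structure of that type can replace it.

Each word has at most one primitive type. For each of the two shapes of valency $1$, it has at most one entry with a primitive result. For a given shape, the pairs having a safe type therefore form a relation $f(\alpha)=f'(\alpha')$ contained in $E$. By $(*)$, this relation is a disjoint union of stars, and has at most $2\ell^2$ pairs. The two shapes together cover $E$. Hence $\ell^3\le4\ell^2$, which is false. □

## 7. Phrase structures are learnable from suitable markings

A learner *identifies* $G$ from FA-structures if, on every enumeration of $FA(G)$, all its guesses from some point on have the same FA-structures as $G$. Besombes and Marion [6, Section 7] show that their quadratic algorithm *infer* identifies every discrete grammar. Like the algorithm of Buszkowski and Penn [7], it starts by giving a fresh primitive type to each argument in the examples. It then merges two primitive types whenever they violate discreteness.

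Call an FA-structure *shallow* if its head word is a leaf of least depth. Let $\mathit{infer}^+$ be the following learner, which does not depend on the target.

1. Apply *infer* to the examples that are not shallow.
2. For each shallow example, add entries with fresh primitive types that generate exactly this example.

**Theorem 7.1.** *For every categorial grammar $G$ there is a categorial grammar $G^+$ with $PS(G^+)=PS(G)$ that $\mathit{infer}^+$ identifies from FA-structures. Each guess is computed in time polynomial in the size of the examples.*

*Proof.* Let $T=PS(G)$, and take $n$ as in Lemma 2.1. Every structure of $FA(G_T)$ has valency at least $22W>n$. Its underlying tree belongs to $T$, and so has a leaf at depth at most $n$. Hence no structure of $FA(G_T)$ is shallow.

Choose a shallow marking for each of the finitely many trees of $T\setminus PS(G_T)$. Let $G^+$ consist of $G_T$ and of entries with fresh primitive types for these structures. Then $PS(G^+)=T$.

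On an enumeration of $FA(G^+)$, the first step of the learner receives an enumeration of $FA(G_T)$ and identifies $G_T$. The second step eventually receives all the added structures, and no others. The time bound follows from that of *infer*. □

The theorem does not bound the amount of data by a polynomial in the size of $G$, since $G^+$ may be exponentially larger.

**Example 7.2.** The marks cannot be withheld from the learner. Over the single word $a$, the discrete grammar
$$a\mapsto x,\quad x\backslash s,\quad x\backslash(x\backslash s),\quad\dots$$
with valencies up to $m$ generates the right-branching trees with $2$ to $m+1$ leaves. The discrete grammar
$$a\mapsto x,\quad x/x,\quad s/x$$
generates the union of this strictly increasing chain. By Gold's argument [15], discrete grammars are not identifiable from phrase structures alone.
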